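\documentclass{amsart}
\usepackage{amsfonts,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\K{\mathbf{K}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\bh{\mathbf{h}}
\def\ba{\mathbf{a}}
\def\be{\mathbf{e}}
\def\bw{\mathbf{w}}
\def\br{\mathbf{r}}
\def\Gap{\mathrm{Gap}}

\begin{document}

\title[On the complexity of nonconvex representations]{On the complexity of convex optimization with a nonconvex representation of the feasible set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the minimization of an affine function $f$ on a convex set $\K=\{\bx: g_j(\bx)\leq0,\ j=1,\ldots,m\}$ with a given Slater point. The $g_j$'s are rational polynomials, possibly nonconvex, that satisfy Lasserre's nondegeneracy assumption. The KKT conditions then characterize minimizers, as in convex programming. We show that the analogy does not extend to bit complexity. With one quartic and one linear constraint, $\K$ compact and $|f|\leq 7$ on $\K$, approximating the optimal value within $1/3$ is PosSLP-hard, and every feasible point within $1/2$ of the optimal value may have doubly exponential norm. For a convex quartic the same problem is solvable in polynomial time. Two constraints are needed: for a single constraint of any fixed degree, one can distinguish in polynomial time between $f\geq0$ on $\K$ and $f\leq-1$ somewhere on $\K$.
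\end{abstract}

\keywords{Convex optimization; nonconvex representation; bit complexity; PosSLP}
\subjclass{90C25 90C60 68Q17}

\maketitle

\section{Introduction}

Let $f,g_1,\ldots,g_m$ be polynomials on $\R^n$ with rational coefficients, with $f$ affine, and consider the problem
\begin{equation}
\label{defpb}
f^*:=\inf_{\bx}\,\{\,f(\bx):\bx\in\K\,\},
\end{equation}
where the set
\begin{equation}
\label{setk}
\K=\{\,\bx\in\R^n: g_j(\bx)\leq0,\ j=1,\ldots,m\,\}
\end{equation}
is convex although the $g_j$'s need not be. Lasserre \cite{las1} proved that under Slater's condition and a nondegeneracy assumption, the minimizers are exactly the Karush-Kuhn-Tucker (KKT) points. This was extended to nonsmooth constraints by Dutta and Lalitha \cite{dutta} and Mart\'inez-Legaz \cite{ml}, and convergence of the log-barrier method on compact sets was obtained in \cite{las2}. The note \cite{las1} ends by asking for classes of such problems that can be solved efficiently.

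If one is given a Slater point \emph{and} a ball containing a nearly optimal feasible point, then the representation is irrelevant, because the ellipsoid method only needs to test membership; see Gr\"otschel et al.\ \cite[\S4.3]{gls}. The issue is therefore the size of that ball. When $m$ grows with $n$ it can be doubly exponential even for convex quadratic $g_j$'s, by Khachiyan's example $x_1\geq2$, $x_{i+1}\geq x_i^2$; see Pataki and Touzov \cite{pataki}. To isolate the effect of the representation we fix the number and the degree of the constraints, and let only $n$ and the coefficients vary.

So let $\Gap(m,d)$ be the following promise problem, in the Turing model. The input consists of $f$, at most $m$ constraints of degree at most $d$, and a rational Slater point $\bx_0$. It is promised that $\K$ is convex, that its representation is nondegenerate (Assumption \ref{ass1} below), and that
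\begin{equation}
\label{gap}
\mbox{either}\quad f\geq0\ \mbox{ on }\K,\qquad\mbox{or}\quad f(\bx)\leq-1\ \mbox{ for some }\bx\in\K.
\end{equation}
One has to decide which alternative holds.

Two cases are known to take polynomial time. The first is $d\leq2$, even without convexity of $\K$, because feasibility of a fixed number of quadratic inequalities is decidable in polynomial time; see Grigoriev and Pasechnik \cite{gp} and the earlier work of Barvinok \cite{barvinok}. The second is that of one \emph{convex} polynomial constraint together with linear ones. Indeed, Slot, Steurer and Wiedmer \cite[Corollary 1.2]{ssw} showed that a convex polynomial can be minimized within $\epsilon$ on a polyhedron, or found to be unbounded below, in time polynomial in the input size and $\log(1/\epsilon)$, with no ball given\footnote{Minimize the nonlinear constraint $g_1$ on the polyhedron given by $f\leq-1/2$ and the linear constraints. In the first case of (\ref{gap}), $g_1>0$ there. In the second case the polyhedron contains $(1-t)\bx+t\bx_0$ with $t=1/(2+2|f(\bx_0)|)$, where $g_1\leq tg_1(\bx_0)<0$.}.

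We show that this second result, unlike the KKT conditions, depends on convexity of the representation and not only of $\K$. Our benchmark is the problem PosSLP of Allender et al.\ \cite{abkm}. Its input is a \emph{program} of length $L\geq1$, that is, a list of instructions $c_0=1$ and $c_k=c_i\circ c_j$ for $k=1,\ldots,L$, with $i,j<k$ and $\circ\in\{+,-,\times\}$. One asks whether its value $N:=c_L$ is positive. To our knowledge no polynomial-time algorithm is known for PosSLP. Such an algorithm would simulate, on binary inputs, every constant-free polynomial-time decision procedure with exact unit-cost real arithmetic, and in particular would compare sums of square roots \cite{abkm}. We prove the following.
\begin{itemize}
\item $\Gap(2,4)$ is PosSLP-hard, even when one constraint is linear, $\K$ is compact and $|f|\leq7$ on $\K$. Unconditionally, there are such instances of size polynomial in $L$ in which every feasible point with $f\leq f^*+1/2$ has norm at least $2^{2^L}$ (Theorem \ref{main}).
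\item $\Gap(3,3)$ is PosSLP-hard, with $\K$ unbounded (Theorem \ref{cubic}).
\item $\Gap(1,d)$ is solvable in polynomial time for each fixed $d$ (Theorem \ref{one}).
\end{itemize}
Together with the quadratic case, this covers every pair $(m,d)$ except $(2,3)$.

The closest lower bound that we know of is due to Tarasov and Vyalyi \cite{tv}, who proved that exact semidefinite feasibility is PosSLP-hard. They also work with circuits of squarings, but their matrix inequalities grow with the circuit. PosSLP-hardness with a constant gap appears, for Nash equilibria, in Etessami and Yannakakis \cite{ey}. It is also standard to merge quadratic equations into one quartic by summing their squares, but this destroys convexity in general. The new ingredient here is an encoding of a program whose equations imply, up to a negligible error, one more quadratic equation that is \emph{strongly convex} and has a small gradient at the solution. That equation restores convexity.

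\section{Main results}

The hypotheses of \cite{las1} are as follows.

\begin{assumption}
\label{ass1}
The set $\K$ in (\ref{setk}) is convex, $g_j(\bx_0)<0$ for all $j$, and $\nabla g_j(\bx)\neq0$ at each $\bx\in\K$ with $g_j(\bx)=0$.
\end{assumption}

By \cite[Lemma 2.2]{las1} they imply
\begin{equation}
\label{support}
\langle\nabla g_j(\bx),\by-\bx\rangle\leq0\qquad\mbox{for all }\bx,\by\in\K\mbox{ with }g_j(\bx)=0.
\end{equation}
In our constructions each $g_j$ is, on an open convex set containing $\K$, the product of a smooth positive function and a smooth convex function. Nondegeneracy then follows from $g_j(\bx_0)<0$, since a convex function is minimal wherever its gradient vanishes.

We write $\Vert\cdot\Vert$ for the Euclidean norm and $|p|_1$ for the sum of the absolute values of the coefficients of a polynomial $p$. Throughout, $\delta:=10^{-4}$. For a program with value $N$, let $\sigma:=1$ if $N>0$ and $\sigma:=-1$ otherwise. We begin with the encoding.

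\begin{lem}
\label{encode}
From a program of length $L$ one can compute in polynomial time an integer $n\geq2$, rational polynomials $P_0,\ldots,P_n$ of degree at most $2$ on $\R^n$, and rational linear forms $u,v$, with
\[\sum_{i=0}^n|P_i|_1\leq\delta/n,\qquad |u|_1\leq1,\qquad|v|_1\leq1,\]
such that the following holds. Let
\[\br(\bx):=\bx-(P_1(\bx),\ldots,P_n(\bx)),\qquad q(\bx):=\Vert\bx\Vert^2-P_0(\bx).\]
Then $\br$ has a unique zero $\xi$, $\Vert\xi\Vert\leq\delta/2$, and $\theta:=v(\xi)$ satisfies
\begin{equation}
\label{theta}
0<\theta\leq\min\{\delta/2,\,2^{-2^L}\},\qquad\theta\leq\sigma u(\xi)\leq2\theta,\qquad0\leq q(\xi)\leq\theta^2.
\end{equation}
\end{lem}

\begin{proof}
\emph{Normalizing the output.} We use the scaled Newton iteration for the sign function; see e.g.\ Higham \cite[Chapter 5]{higham}. Let $B_k:=2^{2^k}$ and start from $(a,b):=(2N-1,1)$, so that $1\leq\sigma a/b\leq B_L^2$. For $k=L,\ldots,0$, replace $(a,b)$ with
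\[\bigl(a(a^2+B_k^2b^2),\;2B_ka^2b\bigr).\]
The ratio $\rho=\sigma a/b$ becomes $(\rho/B_k+B_k/\rho)/2$, and this map sends $[1,B_k^2]$ into $[1,B_k]$. Hence the program extends to a program $c_0,\ldots,c_M$, with $L\leq M=O(L)$, that contains integers $a,b$ with $1\leq b\leq\sigma a\leq2b$.

\emph{Layers of squarings.} Let $T:=M+1$, $n_0:=1$ and $\ba_0:=(1)$. For $k=1,\ldots,T$ we construct linear forms $\ell_{k1},\ldots,\ell_{kn_k}$ on $\R^{n_{k-1}}$ with $|\ell_{ki}|_1\leq2$, and set
\[\ba_k:=\bigl(\ell_{ki}(\ba_{k-1})^2\bigr)_{i\leq n_k}.\]
Assume that $c_0,\ldots,c_{k-1}$ are the values at $\ba_{k-1}$ of linear forms $\gamma_0,\ldots,\gamma_{k-1}$ with $|\gamma_i|_1\leq1$, which is true for $k=1$. Let $\ell_{ki}$ be the $i$-th coordinate for $i\leq n_{k-1}$, and let the remaining forms be all the $\gamma_i\pm\gamma_j$. As $4c_ic_j=(c_i+c_j)^2-(c_i-c_j)^2$, each product $c_ic_j$ with $i,j<k$ is the value at $\ba_k$ of a form of norm $1/2$. Now $c_i=c_ic_0$, and if $k\leq M$ then $c_k$ is either $c_ic_j$ or $c_ic_0\pm c_jc_0$. So the induction continues, with $n_k=n_{k-1}+2k^2$. Only the forms are computed, not the vectors $\ba_k$.

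\emph{The equations.} The variables $\bx$ are $y_{ki}$ and $z_{ki}$, for $1\leq k\leq T$ and $i\leq n_k$. Let $n$ be their number and put
\[\epsilon:=\delta/(3n^2),\qquad\kappa_k:=\epsilon^{3(T-k)+1}\leq\epsilon.\]
Write $\by_k:=(y_{ki})_i$ and $\by_0:=(1)$, and abbreviate $\ell_{ki}(\by_{k-1})$ to $\ell_{ki}$. The components of $\br$ are
\[y_{ki}-\epsilon\kappa_k\,\ell_{ki}^2\qquad\mbox{and}\qquad z_{ki}-\kappa_k\,y_{ki}\,\ell_{ki},\]
and
\begin{equation}
\label{defq}
q:=\sum_{k\leq T,\,i}\bigl(y_{ki}^2-\epsilon z_{ki}\ell_{ki}\bigr)+\sum_{k<T,\,i}\bigl(z_{ki}^2-\epsilon y_{ki}\,y_{k+1,i}\bigr)+\sum_iz_{Ti}^2.
\end{equation}
All coefficients have polynomial bit size. Each of the $n/2$ pairs $(k,i)$ contributes at most $4\epsilon^2+5\epsilon\leq6\epsilon$ to $\sum|P_j|_1$, so this sum is at most $\delta/n$.

The system $\br=0$ is triangular, so it has a unique solution $\xi$. At $\xi$ every term of the first two sums in (\ref{defq}) vanishes. Indeed $\epsilon z_{ki}\ell_{ki}=y_{ki}\,\epsilon\kappa_k\ell_{ki}^2=y_{ki}^2$. Moreover, for $k<T$ and $i\leq n_k$ we have $y_{k+1,i}=\epsilon\kappa_{k+1}y_{ki}^2=\epsilon^{-2}\kappa_ky_{ki}^2$, whence
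\[z_{ki}^2=\kappa_k^2y_{ki}^2\ell_{ki}^2=\epsilon^{-1}\kappa_ky_{ki}^3=\epsilon y_{ki}\,y_{k+1,i}.\]

\emph{The estimates.} At $\xi$ we have $\by_k=\alpha_k\ba_k$, where $\alpha_0=1$ and $\alpha_k=\epsilon\kappa_k\alpha_{k-1}^2\leq1$. Let $u,v$ be the forms that take the values $a,b$ at $\ba_M$, applied to $\by_M$. Then $\theta=\alpha_Mb\geq\alpha_M>0$ and $\theta\leq\sigma u(\xi)\leq2\theta$.

The numbers $\beta_k:=\max_i|y_{ki}|$ satisfy $\beta_0=1$ and
\[\beta_k\leq4\epsilon\kappa_k\beta_{k-1}^2\leq(\epsilon\kappa_k)^{3/4}\beta_{k-1}^2.\]
By induction, $\beta_k\leq\alpha_k^{3/4}$, and $\beta_k\leq2^{-2^k}$ for $k\geq1$. So $\theta\leq\beta_M\leq2^{-2^L}$. Next, $|z_{Ti}|=\epsilon^3|\ell_{Ti}|^3\leq8\epsilon^3\beta_M^3$, and therefore
\[0\leq q(\xi)=\sum_iz_{Ti}^2\leq64n\epsilon^6\alpha_M^{9/2}\leq\theta^2.\]
Finally, all coordinates of $\xi$ lie in $[-1,1]$, so the equations $\xi_i=P_i(\xi)$ give $\theta\leq\Vert\xi\Vert\leq\delta/n\leq\delta/2$.
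\end{proof}

In Lemma \ref{encode} one has $\Vert\nabla P_i(\xi)\Vert\leq2|P_i|_1$, and the Hessian of $P_i$ has operator norm at most $2|P_i|_1$. In particular $\Vert\nabla q(\xi)\Vert\leq4\delta$. Expanding at $\xi$ gives, for every $\bx=\xi+\bh\in\R^n$,
\begin{equation}
\label{taylor}
\Vert\br(\bx)\Vert\geq(1-2\delta)\Vert\bh\Vert-\delta\Vert\bh\Vert^2,\qquad q(\bx)\geq-4\delta\Vert\bh\Vert+(1-\delta)\Vert\bh\Vert^2.
\end{equation}
We now build a convex needle of bounded width and of length about $1/(\delta\theta)$, pointing in the direction $(\xi,1)$. Along the needle, the tiny number $u(\xi)$ is magnified to a constant.

\begin{thm}
\label{main}
From a program of length $L$ and value $N$ one can compute in polynomial time a rational quartic polynomial $g$ and a rational affine function $f$ such that
\[\K:=\{\,(\by,s)\in\R^n\times\R:\ g(\by,s)\leq0,\ 1-s\leq0\,\}\]
is compact, Assumption \ref{ass1} holds with the Slater point $(0,2)$, $|f|\leq7$ on $\K$, and:

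{\rm (a)} If $N\leq0$ then $f^*\geq0$.

{\rm (b)} If $N>0$ then $f^*\leq-1$, and $s\geq2^{2^L}$ at every point of $\K$ where $f\leq-1/2$.

\noindent In particular $\Gap(2,4)$ is PosSLP-hard.
\end{thm}

\begin{proof}
With the data of Lemma \ref{encode}, let $p:=\Vert\br\Vert^2+\delta^2v^2$. This polynomial is positive on $\R^n$, because $\br$ vanishes only at $\xi$ and $v(\xi)\neq0$. Define
\[g(\by,s):=s^4p(\by/s)+2s^3q(\by/s)-s^2,\qquad f(\by,s):=3\delta\,(2-u(\by)).\]
Then $g$ is a polynomial of degree $4$. The functions
\[\varphi:=q+\sqrt{q^2+p}\qquad\mbox{and}\qquad\psi:=-q+\sqrt{q^2+p}\]
are smooth and positive, with $\varphi\psi=p$ and $\varphi-\psi=2q$. So for $s>0$,
\begin{equation}
\label{factor}
g(\by,s)=s^2\,\bigl(s\psi(\by/s)+1\bigr)\,\bigl(s\varphi(\by/s)-1\bigr),
\end{equation}
and $\K=\{(\by,s):s\geq1,\ s\varphi(\by/s)\leq1\}$.

We first show that $\varphi$ is convex. By the Cauchy-Schwarz inequality,
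\[\varphi(\bx)=\max\,\bigl\{(1+\lambda_0)\,q(\bx)+\langle\lambda,\br(\bx)\rangle+\lambda'\delta\,v(\bx)\ :\ \lambda_0^2+\Vert\lambda\Vert^2+\lambda'^2\leq1\bigr\},\]
and the maximum is attained with $\lambda_0=q/\sqrt{q^2+p}$. By (\ref{taylor}) we have $q\geq-\Vert\br\Vert/2$ everywhere, so this $\lambda_0$ is at least $-1/2$. Hence we may add the restriction $\lambda_0\geq-1/2$ without changing the maximum at any $\bx$. Each quadratic function of $\bx$ that remains has Hessian at least $\bigl(\frac12(2-2\delta)-2\delta\bigr)I\succ0$. Thus $\varphi$ is convex.

It follows that the perspective $s\varphi(\by/s)$ is convex on $\{s>0\}$, and so $\K$ is convex. As $\varphi(0)\leq2|q(0)|+\Vert\br(0)\Vert\leq2\delta$, the point $(0,2)$ is a Slater point. Nondegeneracy follows from (\ref{factor}).

Next, by (\ref{taylor}),
\[\varphi(\xi+\bh)\geq q+\Vert\br\Vert\geq\Vert\bh\Vert/2,\qquad\varphi(\xi+\bh)\geq q+\delta v\geq\delta\theta-5\delta\Vert\bh\Vert.\]
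Taking $\bh=\by/s-\xi$ and multiplying by $s$, we obtain
\begin{equation}
\label{needle}
\Vert\by-s\xi\Vert\leq2\quad\mbox{and}\quad\delta\theta s\leq1+10\delta,\qquad\forall\,(\by,s)\in\K.
\end{equation}
So $\K$ is compact and $|u(\by)-su(\xi)|\leq2$ on $\K$. Therefore $|f|\leq3\delta(4+2s\theta)\leq7$ on $\K$.

If $N\leq0$ then $u(\xi)<0$, so $u(\by)\leq2$ on $\K$, which proves (a).

Let $N>0$. By (\ref{theta}), $\varphi(\xi)\leq2\theta^2+\delta\theta\leq2\delta\theta$. So $(s\xi,s)\in\K$ for $s=1/(2\delta\theta)$, and at this point $f\leq6\delta-3/2<-1$. Finally, if $(\by,s)\in\K$ and $f(\by,s)\leq-1/2$, then
\[2+\frac1{6\delta}\leq u(\by)\leq2+2s\theta,\]
whence $s\geq1/\theta\geq2^{2^L}$.
\end{proof}

Part (b) needs no complexity assumption. By \cite[Theorem 2.3]{las1} the KKT points of these problems are exactly their minimizers, and yet no algorithm can write a nearly optimal feasible point in binary in polynomial time.

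To reach degree three we use a second consequence of Lemma \ref{encode}.

\begin{lem}
\label{quartic}
With the data of Lemma \ref{encode}, let $F:=\Vert\br\Vert^2+q^2-\delta u^3$. Then $F=\Vert\bx\Vert^2+\Vert\bx\Vert^4+E$ with $|E|_1\leq4\delta$. Moreover $F(0)\leq\delta^2/4$, and $\nabla^2F\succeq I$ on $\R^n$. The minimum $F^*$ of $F$ satisfies $F^*<0$ if $N>0$, and $0<F^*\leq\theta^3$ if $N\leq0$.
\end{lem}

\begin{proof}
We have
\[E=-2\sum_{i\geq1}x_iP_i-2\Vert\bx\Vert^2P_0+\sum_{i\geq0}P_i^2-\delta u^3.\]
So $|E|_1\leq2\delta+\delta^2+\delta\leq4\delta$ and $F(0)\leq(\delta/n)^2\leq\delta^2/4$. The Hessian of $E$ has norm at most $48\delta\max\{1,\Vert\bx\Vert^2\}$, while that of $\Vert\bx\Vert^2+\Vert\bx\Vert^4$ is at least $(2+4\Vert\bx\Vert^2)I$. Hence $\nabla^2F\succeq I$.

Next, $F(\xi)=q(\xi)^2-\delta u(\xi)^3$ and $\Vert\nabla F(\xi)\Vert\leq8\delta\theta^2+12\delta\theta^2$. If $N>0$ then $F(\xi)\leq\theta^4-\delta\theta^3<0$. If $N\leq0$ then $F(\xi)\leq\theta^4+8\delta\theta^3\leq\theta^3$, and by strong convexity
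\[F^*\geq F(\xi)-\tfrac12\Vert\nabla F(\xi)\Vert^2\geq\delta\theta^3-200\delta^2\theta^4>0.\qedhere\]
\end{proof}

Incidentally, Lemma \ref{quartic} shows that finding the exact sign of the minimum of a strongly convex quartic is PosSLP-hard. The exact problem for convex quartics is a case left open in \cite[Table 1]{ssw}.

\begin{thm}
\label{cubic}
$\Gap(3,3)$ is PosSLP-hard, even with one cubic, one quadratic and one linear constraint (and $\K$ unbounded).
\end{thm}

\begin{proof}
Let $F$ and $E$ be as in Lemma \ref{quartic}, and let $V:=(x_ix_j)_{i,j}\in\R^{n^2}$, so that $\Vert V\Vert=\Vert\bx\Vert^2$. Write the quartic part of $E$ as $V^TCV$, where $C$ is symmetric and the absolute values of its entries sum to at most $4\delta$. For $Z=(\bx,Y,w,t)\in\R^n\times\R^{n^2}\times\R\times\R$, put
\[H(Z):=F(\bx)+2(w^2-\Vert\bx\Vert^4)+(Y-V)^T(I-C)(Y-V)+(t-\delta)^2-\delta^2.\]
The quartic terms cancel, and
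\[H=\Vert\bx\Vert^2+\Vert Y\Vert^2+2w^2+t^2-2\delta t-2\langle Y,V\rangle+E',\]
with $\deg E'\leq3$ and $|E'|_1\leq16\delta$. On the ball $\Vert Z\Vert<1/10$, the Hessians of $2\langle Y,V\rangle$ and $E'$ have norms at most $4/5$ and $96\delta$. So $H$ is convex on that ball.

Let $\Omega:=\{Z:H(Z)\leq0,\ \Vert\bx\Vert^2\leq w\}$. As $F(\bx)\geq\Vert\bx\Vert^2-4\delta$, on $\Omega$ we have
\[\Vert\bx\Vert^2+2(w^2-\Vert\bx\Vert^4)+(1-4\delta)\Vert Y-V\Vert^2+(t-\delta)^2\leq5\delta,\]
and the four terms are nonnegative. So $\Vert\bx\Vert$, $\Vert Y\Vert$, $|w|$ and $|t|$ are at most $0.03$. Thus $\Omega$ lies in the ball and is convex. Both of its constraints are strict at $Z_0:=(0,0,\delta/2,\delta)$, since $H(Z_0)=F(0)-\delta^2/2<0$.

If $N\leq0$ then $F>0$, so $(t-\delta)^2<\delta^2$ and $t>0$ on $\Omega$. If $N>0$, choose $\bx$ with $F(\bx)<0$. Then $(\bx,V,\Vert\bx\Vert^2,t)\in\Omega$ for some $t<0$.

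Now take $f(Z,s):=t$ and
\[\K:=\{(Z,s):\ s^3H(Z/s)\leq0,\ \ \Vert\bx\Vert^2-ws\leq0,\ \ 1-s\leq0\}.\]
This is the convex set $\{(Z,s):s\geq1,\ Z/s\in\Omega\}$, and $(2Z_0,2)$ is a Slater point. On the cone $\Vert Z\Vert<s/10$, each nonlinear constraint is a power of $s$ times the perspective of a convex function, so nondegeneracy holds. Finally, $f>0$ on $\K$ if $N\leq0$, whereas $f^*=-\infty$ if $N>0$.
\end{proof}

We next show that the linear constraint in Theorem \ref{main} cannot be dispensed with. The reason is that a long needle defined by a single inequality must extend in both directions.

\begin{lem}
\label{plane}
For each $d$ there is an integer $\nu$ with the following property. Let $p\in\R[a,b]$ have degree at most $d$, and suppose that $C:=\{p\leq0\}$ is convex and contains the disc of center $0$ and radius $1/\mu$, where $\mu\geq\nu$. If the point of $C\cap\{b=1\}$ nearest to $(0,1)$ is $(R,1)$ with $R>\mu^\nu$, then $C$ contains both points $(\pm\mu,0)$.
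\end{lem}

\begin{proof}
For $\mu\geq1$, consider all sets $C$ as in the statement that do not contain both points $(\pm\mu,0)$. Let $\Psi(\mu)$ be the supremum of $0$ and of the corresponding values of $R$. It suffices to show that $\Psi$ is finite. Indeed $\Psi$ is then a semialgebraic function by the Tarski-Seidenberg theorem, and so it is bounded by a power of $\mu$ for large $\mu$ \cite[\S2.6]{bcr}.

Suppose that $\mu$ is fixed and $R_k\to\infty$ along a sequence $(p_k,C_k)$. After normalizing and passing to a subsequence, $p_k\to p\neq0$, and $C_k$ converges in the Painlev\'e-Kuratowski sense to a closed convex set $C$. Then $p\leq0$ on $C$ and $p\geq0$ outside $C$. The set $C$ contains the disc. It also contains the ray $\R_+\times\{0\}$, which is the limit of the segments from $0$ to $(R_k,1)$. Moreover $C\subset\{b\leq1\}$, for otherwise the sets $C_k$ would meet the line $b=1$ at bounded points.

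Let $j$ be the degree of $p$ in $a$. Then $p(\cdot,b)$ is nonzero of degree exactly $j$ for all but finitely many $b$, and we consider only such $b$. For $b>1$ this polynomial is nonnegative, so $j$ is even. For $|b|<1/\mu$ it is nonpositive on $\R_+$. Having even degree, it is then negative for all large $|a|$, so the whole line at height $b$ lies in $C$. Hence $C$ contains the strip $|b|<1/\mu$. The points $(\pm\mu,0)$ are thus interior to $C$, and so belong to $C_k$ for large $k$, a contradiction.
\end{proof}

\begin{thm}
\label{one}
For each $d$ there is a polynomial $\pi$ with the following property. Let $\K=\{g\leq0\}$ with $\deg g\leq d$, let Assumption \ref{ass1} hold, and let $f$ be affine. Suppose that $g,f,\bx_0$ are rational, of total bit size $S\geq n$. If $f\leq-1$ at some point of $\K$, then there is such a point of norm at most $2^{\pi(S)}$. Consequently $\Gap(1,d)$ is solvable in polynomial time.
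\end{thm}

\begin{proof}
Call a quantity \emph{moderate} if its absolute value is at most $2^{\pi(S)}$ for some polynomial $\pi$ that depends only on $d$. After a translation, $\bx_0=0$. As $g(0)<0$, the set $\K$ contains a ball of center $0$ whose radius has a moderate inverse.

We may assume that $f(0)>-1$. Then $\K$ meets the hyperplane $\Pi:=\{f=-1\}$. Let $\by_0\neq0$ be the orthogonal projection of $0$ on $\Pi$. It is rational of polynomial size, so we may assume that $\by_0\notin\K$. Write the point of $\K\cap\Pi$ nearest to $\by_0$ as
\[\by=\by_0+R\,\Vert\by_0\Vert\,\be,\qquad R>0,\quad\Vert\be\Vert=1,\quad\langle\be,\by_0\rangle=0.\]
We claim that
\begin{equation}
\label{claim}
\mbox{if $\lambda>0$ and both $\pm\lambda\be$ lie in $\K$, then $\lambda$ is moderate.}
\end{equation}
Granting this, apply Lemma \ref{plane} to $p(a,b):=g(a\Vert\by_0\Vert\be+b\by_0)$. Choose a moderate $\mu\geq\nu$ so large that $\{p\leq0\}$ contains the disc of radius $1/\mu$ and that $\mu\Vert\by_0\Vert$ exceeds the bound in (\ref{claim}). Then $R\leq\mu^\nu$, so $\Vert\by\Vert$ is moderate, as required.

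To prove (\ref{claim}) we construct a matrix of small height that detects the lines contained in $\K$. There is $\omega\in(0,1)$ such that $g$ vanishes at $\bx_1:=\omega\by_0$. The number $\omega$ is a root of a nonzero integer polynomial of degree at most $d$ with moderate coefficients. A nonzero algebraic integer of $\mathbb{Q}(\omega)$ whose conjugates are all moderate has a moderate inverse, since its norm is a nonzero integer. By nondegeneracy we may assume that $\partial_ng(\bx_1)\neq0$, and clearing denominators shows that this number has a moderate inverse.

Let $D:=d^2$. By the implicit function theorem there is a moderate $M\geq1$ such that, near $\bx_1$, the hypersurface $g=0$ is an analytic graph
\[X(\bw)=\bx_1+(\bw,\chi(\bw)),\qquad\bw\in\R^{n-1},\quad\Vert\bw\Vert\leq1/M,\quad\chi(0)=0,\]
on which $X$ and its derivatives of order at most $D+1$ are moderate. For $\ba\in\R^n$ let
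\[h_{\ba}(\bw):=\langle\nabla g(X(\bw)),\ba\rangle.\]
Let $J$ be the matrix that maps $\ba$ to the list consisting of $\langle\by_0,\ba\rangle$ and the Taylor coefficients of $h_{\ba}$ at $0$ of order at most $D$. It has polynomially many rows.

\emph{The vector $\be$ is orthogonal to $\ker J$.} Let $J\ba=0$. For $\bw\neq0$, the arc $t\mapsto X(t\bw)$ is a smooth branch of a plane curve of degree at most $d$. The polynomial $\langle\nabla g,\ba\rangle$ has degree less than $d$ and vanishes to order greater than $d^2$ on this branch. By B\'ezout's theorem it vanishes on the whole branch. Thus the constant vector field $\ba$ is tangent to the hypersurface near $\bx_1$. So $g(\bx_1+t\ba)=0$ for small $t$, and hence for all $t$. As $\K$ is closed and convex, $\K+\R\ba=\K$. Since also $\langle\by_0,\ba\rangle=0$, the line $\by+\R\ba$ lies in $\K\cap\Pi$, and the choice of $\by$ gives $\langle\be,\ba\rangle=0$.

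\emph{The number $1/\Vert J\be\Vert$ is moderate.} By implicit differentiation, the Taylor coefficients in $J$ are fixed rational polynomials, of bounded degree, in $1/\partial_ng(\bx_1)$ and the derivatives of $g$ at $\bx_1$. So $J=J'/\Delta$, where $\Delta\neq0$ and the entries of $J'$ are algebraic integers of $\mathbb{Q}(\omega)$, all with moderate conjugates. The minors of $J'$ have order at most $n$, so their conjugates are moderate too. Hence the nonzero minors have moderate inverses. The singular values of $J'$ are moderate, and the product of the nonzero ones is at least the absolute value of any minor of order $\operatorname{rank}J'$. Therefore the smallest nonzero singular value of $J$ has a moderate inverse. It is a lower bound for $\Vert J\be\Vert$, because $\be$ is a unit vector orthogonal to $\ker J$.

\emph{Proof of (\ref{claim}).} Let $\tau:=\lambda^{-1/(D+1)}$. We may assume that $\tau\leq1/M$. Applying (\ref{support}) to $X(\bw)$ and $\pm\lambda\be$ gives
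\[\lambda\,|h_{\be}(\bw)|\leq\langle\nabla g(X(\bw)),X(\bw)\rangle,\]
and the right-hand side is moderate. So on the ball $\Vert\bw\Vert\leq\tau$, the Taylor polynomial of $h_{\be}$ of order $D$ is bounded by a moderate multiple of $\tau^{D+1}$. Each of its monomials involves at most $D$ variables. Setting the other variables to zero and rescaling by $\tau$ shows that each coefficient is at most a moderate multiple of $\tau$. As $\langle\by_0,\be\rangle=0$, the same holds for $\Vert J\be\Vert$. Hence $1/\tau$ is moderate, and so is $\lambda$.

It remains to give the algorithm. Intersect $\K$ with a ball centered at $\bx_0$, of moderate radius, that is large enough to contain the point just found if there is one. This is a convex body with known inner and outer balls and a polynomial-time membership test. On such a body the minimum of $f$ can be computed within $1/3$ in polynomial time \cite[\S4.3]{gls}, which decides (\ref{gap}).
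\end{proof}

Hence for $d\geq4$, and unless PosSLP has a polynomial-time algorithm, $\Gap(m,d)$ is solvable in polynomial time exactly when $m=1$. The next two examples mark the limits of Theorem \ref{one}. Its bound does not extend to minimizers, and its algorithm needs the Slater point as part of the input.

\begin{ex}
Take a program of length $L$ with $N\leq0$, let $F>0$ be as in Lemma \ref{quartic}, and let
\[\K:=\{(\by,s):\ s^4F(\by/s)+1-s^3\leq0\}.\]
The quartic form $s^4F(\by/s)$ is nonnegative, so $s\geq1$ on $\K$, and the constraint reads $sF(\by/s)+s^{-3}\leq1$. Thus Assumption \ref{ass1} holds with the Slater point $(0,2)$. The set $\K$ is compact, since $s\leq1/F^*$ on $\K$ and $F$ is coercive. It contains a point with $s=1/(2F^*)\geq2^{2^L}$. So with one quartic constraint and $f=-s$, the optimal value itself has at least $2^L$ binary digits.
\end{ex}

\begin{ex}
Here the standard sum of squares suffices. Take a circuit of NAND gates with exactly one satisfying input. Let $x_1,\ldots,x_n$ stand for its inputs and gates, $x_n$ being the output. Let $p_1,p_2,\ldots$ be the polynomials $x_i^2-x_i$, the gate polynomials $x_k-1+x_ix_l$, and $x_n-1$. There are at most $3n$ of them, and they have a unique common zero $\bz\in\{0,1\}^n$. Put
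\[g:=\sum_jp_j^2-\eta^2,\qquad\eta:=1/(200n).\]
If $g(\bx)\leq0$, then each $x_i$ is at distance less than $2\eta$ from $0$ or $1$. Rounding changes each $p_j$ by at most $7\eta$ and makes it an integer, so the rounded point is $\bz$. On the open cube of center $\bz$ and half-side $2\eta$,
\[\nabla^2g\succeq\bigl(2(1-4\eta)^2-84n\eta\bigr)I\succ0.\]
So $\K=\{g\leq0\}$ satisfies Assumption \ref{ass1} with $\bx_0=\bz$. Deciding (\ref{gap}) for $f=2x_i-1$ reveals $z_i$. By Valiant and Vazirani \cite{vv}, finding unique satisfying inputs in polynomial time implies $\mathrm{NP}=\mathrm{RP}$. The same conclusion would therefore follow from a polynomial-time algorithm for $\Gap(1,4)$ that is not given $\bx_0$.
\end{ex}

Two questions remain. We do not know the complexity of $\Gap(2,3)$. Nor do we know whether the lower bound is exact: for fixed $m$ and $d$, can $\Gap(m,d)$ be solved in polynomial time with an oracle for PosSLP?

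\end{document}
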